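\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MG}{\mathcal{G}}
\newcommand{\MH}{\mathcal{H}}
\newcommand{\MP}{\mathcal{P}}
\newcommand{\MS}{\mathcal{S}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\indep}{\perp\!\!\!\perp}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title{An Elementary Proof of the Regret Bounds for\\ Dynamic Empirical Welfare Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic empirical welfare maximization selects a sequence of treatment rules from experimental data, either for all stages at once or by backward induction. The main theorem of \citet{S21} bounds the worst-case expected regret of both methods at rate $n^{-1/2}$. We give a short proof that quotes no result from empirical process theory and uses no covering numbers, packing bounds, or VC-subgraph classes. It rests on two elementary lemmas. One counts the sets of individuals who can survive rejection sampling, and the other bounds a random maximum by revealing randomly chosen coordinates of the maximizer. The proof gives the constant $24$ for any number of stages and removes a factor $2^{t-2}$ from the backward bound. It also avoids a subadditivity claim for the VC-dimension, used in the original argument, that is false in general.
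\end{abstract}

\section{Introduction}\label{sec:intro}

Training programs, courses of medical care, and schooling all treat the same person repeatedly, and each decision can draw on what has been learned about that person so far. A dynamic treatment regime (DTR) is a sequence of rules for making these decisions. \citet{S21} estimates the best DTR in a constrained class by dynamic empirical welfare maximization (DEWM). The main theorem of that paper bounds the expected welfare regret of a simultaneous and a backward version of DEWM, up to a universal constant, in terms of the sample size, the overlap constants, and the VC-dimensions of the stage-specific classes.\footnote{This is Theorem 3.6 in the version whose numbering we follow, and Theorem 3.4 in the version of May 2022.}

The original proof has three parts. The first bounds the VC-subgraph dimension of the class of weighted outcomes by the sum of the stage-specific dimensions. The second quotes a maximal inequality for VC-subgraph classes. Most of the difficulty lies in that inequality, whose proof needs a covering-number theorem followed by chaining over nets. The third tracks the errors of backward induction through a recursion that links each stage to all later ones.

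This paper proves the theorem from first principles. Rejection sampling turns the inverse propensity weights into indicators, and a one-step induction bounds the expected number of patterns of these indicators (Lemma \ref{lem:count}). We pass from this count directly to a maximal inequality (Lemma \ref{lem:max}). The idea is that, if few patterns are possible, then a few randomly revealed coordinates of the maximizing pattern predict the others well. We still sum over a geometric sequence of scales, but the approximations are conditional means, so no net has to be constructed or counted. For the backward method we compare each stage with the next one only.

The result is slightly stronger than the original: the constant is explicit, and a factor $2^{t-2}$ disappears. The argument also closes a gap. The dimension bound in the first part of the original proof is false, and its standard replacements give a constant that grows with the number of stages (Remark \ref{rem:vc}). Our count uses the randomization of treatment and shows that the constant is indeed universal.

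\subsection*{Related Literature}

DEWM extends the static method of \citet{KT18}, whose Lemma A.4 is the maximal inequality quoted by \citet{S21}. Related backward methods are studied by \citet{Z15} and \citet{S24}. The usual proof of a VC bound with no factor $\log n$ goes from the lemma of \citet{Sauer} to a packing bound \citep{Dudley,Haussler} and then to chaining; \citet[Lemma S3.3]{Zhang} is a recent self-contained account. Our proof dispenses with the packing step.

The ingredients of Lemma \ref{lem:max} have earlier sources. Its first step is the information bound on Bayesian prediction error of \citet{HKS}, which is akin to the pinning lemmas of \citet{Montanari} and \citet{RT}. Its second step is a form of the finite-class lemma of \citet{Massart}. \citet{AAV} combine chaining with information bounds, and \citet{Zadik} studies Gaussian suprema through Bayesian estimation. The closest argument we know is that of \citet{Zou}, who chains along modified conditional means of the maximizer but conditions on elements of previously constructed covers. We condition on random coordinates instead.

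Evaluating a policy on the accepted part of a randomized sample is familiar from \citet{KMN} and \citet{Li}. To our knowledge, the resulting count in Lemma \ref{lem:count} is new. The identity that we use for the backward method is the one-step form of the value-difference identities of \citet{KL} and \citet{Murphy}.

\subsection*{Structure of the Paper}

Section \ref{sec:setup} gives the model. Section \ref{sec:dewm} recalls the two estimators and states the theorem, and Section \ref{sec:conclusion} concludes. Appendix \ref{app} contains the proof.

\section{Setup}\label{sec:setup}

The model and all the assumptions are those of \citet{S21}.

\subsection{Dynamic Treatment Framework}

At stage $t=1,\ldots,T$, an individual has covariates $X_t$, receives a treatment $D_t\in\{0,1\}$, and then has an outcome $Y_t$. Underlining denotes sequences, as in $\ul d_t=(d_1,\ldots,d_t)$ and $\ul d_{t:s}=(d_t,\ldots,d_s)$. The potential outcomes and covariates are $Y_t(\ul d_t)$ and $X_t(\ul d_{t-1})$, so that $Y_t=Y_t(\ul D_t)$ and $X_t=X_t(\ul D_{t-1})$. The history $H_t=(\ul D_{t-1},\ul Y_{t-1},\ul X_t)$ has support $\MH_t$, and $H_t(\ul d_{t-1})$ is the corresponding potential history. The data $Z_1,\ldots,Z_n$ are independent copies of $Z=(\ul D_T,\ul Y_T,\ul X_T)$. The propensity scores $e_t(d,h)=P(D_t=d\mid H_t=h)$ are known.

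\begin{assumption}[Sequential Independence]\label{a:ind}
For every $t$ and $\ul d_T\in\{0,1\}^T$,
\[
\bigl(Y_t(\ul d_t),\ldots,Y_T(\ul d_T),X_{t+1}(\ul d_t),\ldots,X_T(\ul d_{T-1})\bigr)\indep D_t\mid H_t .
\]
\end{assumption}

\begin{assumption}[Bounded Outcomes]\label{a:bdd}
For every $t$, $|Y_t|\le M_t/2$, where $M_t<\infty$.
\end{assumption}

\subsection{Dynamic Treatment Choice Problem}

A DTR is a sequence $g=(g_1,\ldots,g_T)$ of measurable rules $g_t:\MH_t\to\{0,1\}$. The feasible DTRs form a class $\MG$.

\begin{assumption}[VC-class]\label{a:vc}
$\MG=\MG_1\times\cdots\times\MG_T$, where $\MG_t$ has VC-dimension $v_t<\infty$. That is, $v_t$ is the largest size of a set of histories on which $\MG_t$ realizes every assignment of treatments.
\end{assumption}

\begin{assumption}[Overlap]\label{a:ovl}
For every $t$ there is $\kappa_t\in(0,1)$ such that $e_t(g_t(h),h)\ge\kappa_t$ for all $g_t\in\MG_t$ and $h\in\MH_t$.
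\end{assumption}

Fix weights $\gamma_t\in[0,1]$. An individual who receives the observed treatments before stage $t$, and follows $g$ from then on, has the remaining payoff
\begin{equation}\label{eq:R}
R_t(g)=\sum_{\ul d_T\in\{0,1\}^T}1\{\ul D_{t-1}=\ul d_{t-1}\}
\Bigl(\prod_{s=t}^T1\{g_s(H_s(\ul d_{s-1}))=d_s\}\Bigr)\sum_{s=t}^T\gamma_sY_s(\ul d_s).
\end{equation}
Put $V_t(g)=E[R_t(g)\mid H_t]$ and $Q_t(g)=E[R_t(g)]$. These depend only on $\ul g_{t:T}$, and they are zero for $t=T+1$. Welfare is $W(g)=Q_1(g)$, and the benchmark is $W^*_{\MG}=\max_{g\in\MG}W(g)$.

To express these quantities through the data, define for $g\in\MG$
\[
\rho_t(g_t)=\frac{1\{D_t=g_t(H_t)\}}{e_t(D_t,H_t)},\qquad
q_t(Z,g)=\sum_{s=t}^T\gamma_sY_s\prod_{\ell=t}^s\rho_\ell(g_\ell).
\]
Overlap gives
\begin{equation}\label{eq:rho}
0\le\rho_t(g_t)\le1/\kappa_t,\qquad E[\rho_t(g_t)\mid H_t]=1 .
\end{equation}
Each summand of (\ref{eq:R}) is a function of $H_t$ and one of the vectors in Assumption \ref{a:ind}, so $V_t(g)=E[\rho_t(g_t)R_t(g)\mid H_t]$. On the event $D_t=g_t(H_t)$ we have $R_t(g)=\gamma_tY_t+R_{t+1}(g)$. Iterated expectations therefore give\footnote{The same calculation with the outcomes replaced by their absolute values shows that $R_t(g)$ is integrable.}
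\begin{equation}\label{eq:bellman}
V_t(g)=E\bigl[\rho_t(g_t)\bigl(\gamma_tY_t+V_{t+1}(g)\bigr)\bigm|H_t\bigr].
\end{equation}
Since $q_t=\rho_t(g_t)(\gamma_tY_t+q_{t+1})$, the variables $E[q_t\mid H_t]$ obey the same recursion. Hence $Q_t(g)=E[q_t(Z,g)]$.

\section{Dynamic Empirical Welfare Maximization}\label{sec:dewm}

Both methods are based on the unbiased estimates $\widehat Q_t(g)=n^{-1}\sum_{i=1}^nq_t(Z_i,g)$.\footnote{As in \citet{S21}, we take for granted that the maxima defining $W^*_{\MG}$ and the estimators are attained, and that the estimators and all suprema over $\MG$ are measurable.}

\subsection{Backward Dynamic Empirical Welfare Maximization}

The backward estimator $\hat g^B$ is obtained by choosing, for $t=T,T-1,\ldots,1$,
\[
\hat g^B_t\in\argmax_{g_t\in\MG_t}\widehat Q_t(g_t,\hat g^B_{t+1},\ldots,\hat g^B_T).
\]
Its analysis needs one more assumption, in which $d$ also denotes the rule that always assigns treatment $d$.

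\begin{assumption}[First-Best Treatment Rule]\label{a:fb}
There are rules $g_t^*\in\MG_t$, $t=2,\ldots,T$, such that for each of these $t$ and each $d\in\{0,1\}$,
\[
V_t(g_t^*,g^*_{t+1},\ldots,g^*_T)\ge V_t(d,g^*_{t+1},\ldots,g^*_T)\quad\text{a.s.}
\]
\end{assumption}

\subsection{Simultaneous Dynamic Empirical Welfare Maximization}

The simultaneous estimator is any $\hat g^S\in\argmax_{g\in\MG}\widehat Q_1(g)$. Its analysis does not use Assumption \ref{a:fb}.

\subsection{Statistical Properties}

Let $\MP(M,\kappa,\MG)$ be the set of distributions that satisfy Assumptions \ref{a:ind}, \ref{a:bdd}, and \ref{a:ovl} with given constants $M_t$ and $\kappa_t$. Write
\[
B_t=\sum_{s=t}^T\frac{\gamma_sM_s}{\prod_{\ell=t}^s\kappa_\ell}\sqrt{\frac{\sum_{\ell=t}^sv_\ell}{n}} .
\]

\begin{theorem}\label{thm}
Let $\MG$ satisfy Assumption \ref{a:vc}, let $n\ge1$, and let $P\in\MP(M,\kappa,\MG)$.

\noindent(i) The simultaneous estimator satisfies
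\[
E_{P^n}\bigl[W^*_{\MG}-W(\hat g^S)\bigr]\le24B_1 .
\]
(ii) If $(P,\MG)$ also satisfies Assumption \ref{a:fb}, the backward estimator satisfies
\[
E_{P^n}\bigl[W^*_{\MG}-W(\hat g^B)\bigr]\le24B_1+24\sum_{t=2}^T\frac{B_t}{\prod_{s=1}^{t-1}\kappa_s}.
\]
\end{theorem}

\begin{proof}
The proof is given in Appendix \ref{app}.
\end{proof}

The right-hand sides do not depend on $P$, so they also bound the worst-case regret. The theorem of \citet{S21} has an unspecified universal constant in place of $24$, and it multiplies the $t$-th term of the sum in (ii) by $2^{t-2}$. It therefore follows from Theorem \ref{thm}. Since $B_t/\prod_{s<t}\kappa_s\le B_1$, our backward bound is at most $T$ times the simultaneous one.

\begin{remark}[Combining the Stages]\label{rem:vc}
Lemma A.1 of \citet{S21} asserts in particular that the functions $\prod_{s\le t}1\{g_s(h_s)=d_s\}$ form a class of VC-dimension at most $v=\sum_{s\le t}v_s$. For a counterexample, let $X_1\in\{1,2,3\}$. Let the rules in $\MG_1$ treat when $X_1$ lies in $\emptyset$, $\{1\}$, $\{2\}$, or $\{2,3\}$, and let those in $\MG_2$ treat when $X_1$ lies in $\emptyset$, $\{1\}$, or $\{3\}$. Then $v_1=v_2=1$. Every subset of $\{1,2,3\}$ is a union of one set from each list, so the functions $1\{g_1=0,g_2=0\}$ shatter three points.

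In general the dimension can be of order $v\log t$ \citep{EA}, so the corrected dimension bound costs a factor $\sqrt{\log t}$ in the regret. Multiplying the stage-specific growth functions or covering numbers has the same cost. For instance, when the $v_s$ are equal, the product of the Sauer bounds on $m$ points is $(\ee tm/v)^v$. None of this affects the rate in $n$ for fixed $T$. Lemma \ref{lem:count} replaces the factor $t$ by $3$ for the \emph{expected} number of patterns, which is all that our proof needs.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The regret bounds for both DEWM methods follow from an expected count of patterns, a prediction argument, and a one-step recursion, with a constant that does not depend on the number of stages. We have not tried to optimize this constant. The minimax lower bound and the extensions to budget constraints and estimated propensity scores are separate results of \citet{S21}, which we have not revisited.

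\begin{thebibliography}{99}
\small

\bibitem[Asadi et~al.(2018)]{AAV}
Asadi, A. R., E. Abbe, and S. Verd\'u (2018): ``Chaining mutual information and tightening generalization bounds,'' \emph{Advances in Neural Information Processing Systems}, 31.

\bibitem[Dudley(1978)]{Dudley}
Dudley, R. M. (1978): ``Central limit theorems for empirical measures,'' \emph{Annals of Probability}, 6, 899--929.

\bibitem[Eisenstat and Angluin(2007)]{EA}
Eisenstat, D. and D. Angluin (2007): ``The VC dimension of $k$-fold union,'' \emph{Information Processing Letters}, 101, 181--184.

\bibitem[Haussler(1995)]{Haussler}
Haussler, D. (1995): ``Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension,'' \emph{Journal of Combinatorial Theory, Series A}, 69, 217--232.

\bibitem[Haussler et~al.(1994)]{HKS}
Haussler, D., M. Kearns, and R. E. Schapire (1994): ``Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension,'' \emph{Machine Learning}, 14, 83--113.

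\bibitem[Kakade and Langford(2002)]{KL}
Kakade, S. and J. Langford (2002): ``Approximately optimal approximate reinforcement learning,'' \emph{International Conference on Machine Learning}.

\bibitem[Kearns et~al.(1999)]{KMN}
Kearns, M., Y. Mansour, and A. Y. Ng (1999): ``Approximate planning in large POMDPs via reusable trajectories,'' \emph{Advances in Neural Information Processing Systems}, 12.

\bibitem[Kitagawa and Tetenov(2018)]{KT18}
Kitagawa, T. and A. Tetenov (2018): ``Who should be treated? Empirical welfare maximization methods for treatment choice,'' \emph{Econometrica}, 86, 591--616.

\bibitem[Li et~al.(2011)]{Li}
Li, L., W. Chu, J. Langford, and X. Wang (2011): ``Unbiased offline evaluation of contextual-bandit-based news article recommendation algorithms,'' \emph{ACM International Conference on Web Search and Data Mining}.

\bibitem[Massart(2000)]{Massart}
Massart, P. (2000): ``Some applications of concentration inequalities to statistics,'' \emph{Annales de la Facult\'e des Sciences de Toulouse}, 9, 245--303.

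\bibitem[Montanari(2008)]{Montanari}
Montanari, A. (2008): ``Estimating random variables from random sparse observations,'' \emph{European Transactions on Telecommunications}, 19, 385--403.

\bibitem[Murphy(2005)]{Murphy}
Murphy, S. A. (2005): ``A generalization error for Q-learning,'' \emph{Journal of Machine Learning Research}, 6, 1073--1097.

\bibitem[Raghavendra and Tan(2012)]{RT}
Raghavendra, P. and N. Tan (2012): ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' \emph{ACM-SIAM Symposium on Discrete Algorithms}.

\bibitem[Sakaguchi(2021)]{S21}
Sakaguchi, S. (2021): ``Estimation of optimal dynamic treatment assignment rules under policy constraints,'' arXiv:2106.05031.

\bibitem[Sakaguchi(2024)]{S24}
Sakaguchi, S. (2024): ``Policy learning for optimal dynamic treatment regimes with observational data,'' arXiv:2404.00221, revised December 2026.

\bibitem[Sauer(1972)]{Sauer}
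Sauer, N. (1972): ``On the density of families of sets,'' \emph{Journal of Combinatorial Theory, Series A}, 13, 145--147.

\bibitem[Zadik(2026)]{Zadik}
Zadik, I. (2026): ``A Bayesian proof and interpretation of Talagrand's majorizing measure theorem,'' arXiv:2605.30321.

\bibitem[Zhang(2026)]{Zhang}
Zhang, G. (2026): ``The optimal sample complexity of pointwise replicable agnostic learning,'' arXiv:2610.25062.

\bibitem[Zhao et~al.(2015)]{Z15}
Zhao, Y.-Q., D. Zeng, E. B. Laber, and M. R. Kosorok (2015): ``New statistical learning methods for estimating optimal dynamic treatment regimes,'' \emph{Journal of the American Statistical Association}, 110, 583--598.

\bibitem[Zou(2026)]{Zou}
Zou, L.-Y. (2026): ``The optimal sample complexity of agnostic PAC learning for partial concept classes,'' arXiv:2611.27946.

\end{thebibliography}

\appendix
\part*{Appendix}

\section{Proof of Theorem \ref{thm}}\label{app}

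Throughout, $\MG$ satisfies Assumption \ref{a:vc} and $P\in\MP(M,\kappa,\MG)$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\varepsilon_1,\ldots,\varepsilon_n$ are independent fair signs, independent of the data and of all other auxiliary draws.

Let $U_{i\ell}$ be independent uniform variables on $[0,1]$, independent of the data, and let $\rho_{i\ell}$ be $\rho_\ell$ evaluated at $Z_i$. Say that individual $i$ \emph{passes} stage $\ell$ under $g$ if $U_{i\ell}<\kappa_\ell\,\rho_{i\ell}(g_\ell)$. By (\ref{eq:rho}), this event has probability exactly $\kappa_\ell$ given $H_{i\ell}$, for every $g\in\MG$.

\begin{lemma}\label{lem:count}
Fix $t\le s$ and suppose that $v=v_t+\cdots+v_s\ge1$. Let $m\ge v$, and let $J$ be a fixed set of at most $m$ individuals. As $g$ ranges over $\MG$, the expected number of distinct sets $\{i\in J: i\text{ passes stages }t,\ldots,s\text{ under }g\}$ is at most $(3\ee m/v)^v$.
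\end{lemma}

\begin{proof}
Put $\theta=v/(3m)\le1/3$. We use Sauer's lemma in the following form: a set $F\subseteq\{0,1\}^k$ of VC-dimension at most $d$ satisfies
\begin{equation}\label{eq:sauer}
|F|\le\theta^{-d}(1+\theta)^k .
\end{equation}
Indeed, $|F|\le1$ if $d=0$ or $k=0$. Otherwise, let $F'$ and $F''$ consist of the vectors in $\{0,1\}^{k-1}$ that have at least one extension and two extensions in $F$, respectively. Their VC-dimensions are at most $d$ and $d-1$, so induction gives $|F|=|F'|+|F''|\le(\theta^{-d}+\theta^{1-d})(1+\theta)^{k-1}$, which is (\ref{eq:sauer}).

Let $\MS_\ell$ be the family of sets in the statement with $s$ replaced by $\ell$, and let $\MS_{t-1}=\{J\}$. Put $\Phi_\ell=\sum_{S\in\MS_\ell}(1+3\theta)^{|S|}$. We claim that
\begin{equation}\label{eq:step}
E\Phi_\ell\le\theta^{-v_\ell}E\Phi_{\ell-1}\qquad(t\le\ell\le s).
\end{equation}
Every member of $\MS_\ell$ arises from some $S\in\MS_{\ell-1}$ and some assignment $(g_\ell(H_{i\ell}))_{i\in S}$, by keeping the members of $S$ who pass stage $\ell$.

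If $\kappa_\ell>1/2$, overlap allows only one feasible treatment at each history. Each $S$ then produces a single subset of itself, so $\Phi_\ell\le\Phi_{\ell-1}$.

If $\kappa_\ell\le1/2$, condition on all the histories $H_{i\ell}$ and on the uniform variables of the earlier stages. This fixes $\MS_{\ell-1}$ and the possible assignments. By (\ref{eq:sauer}), there are at most $\theta^{-v_\ell}(1+\theta)^{|S|}$ assignments for $S$. Under each of them the members of $S$ pass independently with probability $\kappa_\ell$, so the resulting set $S'$ has $E(1+3\theta)^{|S'|}=(1+3\kappa_\ell\theta)^{|S|}$. Since $(1+\theta)(1+3\theta/2)\le1+3\theta$ for $\theta\le1/3$, summing over the assignments and over $S$ proves (\ref{eq:step}).

It follows that $E|\MS_s|\le E\Phi_s\le\theta^{-v}(1+3\theta)^m\le(3\ee m/v)^v$.
\end{proof}

The next lemma turns a count of patterns into a bound on a maximum.

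\begin{lemma}\label{lem:max}
Fix a nonempty set $A\subseteq\{0,1\}^n$ and a vector $y\in[-1,1]^n$. Let $I_1,I_2,\ldots$ be independent uniform indices in $\{1,\ldots,n\}$. Let $N_m$ be the number of distinct words $(a_{I_1},\ldots,a_{I_m})$ with $a\in A$, and put $L(m)=\log EN_m$. Then, for every integer $v\ge1$,
\[
E\max_{a\in A}\sum_{i=1}^n\varepsilon_iy_ia_i\le\sqrt{2nv}+\sqrt{\frac nv}\,\sum_{k\ge0}2^{-k}L(4^{k+1}v).
\]
\end{lemma}

\begin{proof}
Write $\Lambda(u)=\sum_i\varepsilon_iy_iu_i$, and let $\hat a$ maximize $\Lambda$ over $A$, with ties broken in a fixed order. Reveal the bits $b_j=\hat a_{I_j}$ one at a time, and set
\[
p^m=E[\hat a\mid I_1,b_1,\ldots,I_m,b_m]\in[0,1]^n,\qquad r_m=E\|\hat a-p^m\|^2 .
\]
Conditional means are orthogonal projections, so $r_m$ is nonincreasing and $E\|p^{4m}-p^m\|^2\le r_m$.

\emph{Step 1: the revealed bits predict $\hat a$.} Given $I_1,\ldots,I_j$ and $b_1,\ldots,b_{j-1}$, the bit $b_j$ has mean $p=p^{j-1}_{I_j}$. Let $\pi_j$ be the conditional probability of its realized value, which is $p$ or $1-p$. Because $I_j$ is a fresh uniform index, $E[1-\pi_j]=E[2p(1-p)]=2r_{j-1}/n$. The product $\pi_1\cdots\pi_m$ is the probability of the realized word $(b_1,\ldots,b_m)$ given the indices. Hence, given the indices, its reciprocal has mean equal to the number of words of positive probability, which is at most $N_m$. By $1-\pi\le\log(1/\pi)$ and Jensen's inequality,
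\begin{equation}\label{eq:predict}
\frac{2m}{n}\,r_m\le\sum_{j=1}^mE[1-\pi_j]\le E\log\frac1{\pi_1\cdots\pi_m}\le L(m).
\end{equation}

\emph{Step 2: the revealed bits say little about the signs.} For fixed $u\in\mathbb R^n$ and $\lambda>0$, the inequality $\cosh x\le\exp(x^2/2)$ gives $E\exp\{\lambda\Lambda(u)-\lambda^2\|u\|^2/2\}\le1$. Now let $u$ be a function of $I_1,b_1,\ldots,I_m,b_m$. Given the indices, which are independent of the signs, $u$ takes at most $N_m$ values. Summing over these values shows that the same expectation is at most $EN_m$. Jensen's inequality gives $\lambda E\Lambda(u)\le L(m)+\lambda^2E\|u\|^2/2$, and optimizing over $\lambda$ yields
\begin{equation}\label{eq:link}
E\Lambda(u)\le\sqrt{2L(m)\,E\|u\|^2}.
\end{equation}

\emph{Step 3: summation.} The function $L$ is nondecreasing and bounded by $\log|A|$, so $r_m\to0$ by (\ref{eq:predict}). Thus $\hat a=p^v+\sum_m(p^{4m}-p^m)$ in mean square, where $m$ runs over $v,4v,16v,\ldots$. Since $N_v\le2^v$ and $\|p^v\|^2\le n$, (\ref{eq:link}) gives $E\Lambda(p^v)\le\sqrt{2nv}$. For the other terms, (\ref{eq:link}) and (\ref{eq:predict}) give
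\[
E\Lambda(p^{4m}-p^m)\le\sqrt{2L(4m)\,r_m}\le L(4m)\sqrt{n/m}.
\]
Adding these bounds proves the lemma.
\end{proof}

Together, the two lemmas control the range of the estimation error,
\[
\Omega_t=\sup_{g\in\MG}\bigl(\widehat Q_t(g)-Q_t(g)\bigr)+\sup_{g\in\MG}\bigl(Q_t(g)-\widehat Q_t(g)\bigr).
\]

\begin{lemma}\label{lem:dev}
For every $t$, $E\Omega_t\le24B_t$.
\end{lemma}

\begin{proof}
Fix $s\ge t$, and let $w_i(g)=\gamma_sY_{is}\prod_{\ell=t}^s\rho_{i\ell}(g_\ell)$ be the corresponding term of $q_t(Z_i,g)$. Put $v=v_t+\cdots+v_s$ and $c=\gamma_sM_s/\prod_{\ell=t}^s\kappa_\ell$. It suffices to show, for each choice of sign, that
\begin{equation}\label{eq:dev}
E\sup_{g\in\MG}\ \pm\sum_{i=1}^n\bigl(w_i(g)-Ew_i(g)\bigr)\le12c\sqrt{nv},
\end{equation}
because we can then divide by $n$ and sum over $s$ and the two signs. If $v=0$ or $M_s=0$, then $w_i(g)$ does not depend on $g$ and the left side is zero.

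Otherwise, let $y_i=2Y_{is}/M_s\in[-1,1]$, and let $a_i(g)$ indicate that $i$ passes stages $t,\ldots,s$ under $g$. Averaging $(c/2)y_ia_i(g)$ over the uniform variables gives $w_i(g)$. Let primes denote an independent copy of the data and the uniform variables. By Jensen's inequality, the left side of (\ref{eq:dev}) is at most
\[
\frac c2\,E\sup_{g\in\MG}\sum_i\bigl(y_ia_i(g)-y_i'a_i'(g)\bigr)\le c\,E\sup_{g\in\MG}\sum_i\varepsilon_iy_ia_i(g).
\]
For this inequality, exchange individual $i$ with its copy whenever $\varepsilon_i=-1$, which preserves the joint distribution, and then split the supremum in two.

Apply Lemma \ref{lem:max} to $A=\{(a_i(g))_{i\le n}:g\in\MG\}$, conditionally on the data and the uniform variables. The indices are independent of these, so Jensen's inequality and Lemma \ref{lem:count} with $J=\{I_1,\ldots,I_m\}$ give $EL(m)\le v\log(3\ee m/v)$ for $m\ge v$. Therefore
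\[
E\sup_{g\in\MG}\sum_i\varepsilon_iy_ia_i(g)\le\sqrt{nv}\Bigl(\sqrt2+\sum_{k\ge0}2^{-k}\log(3\ee\cdot4^{k+1})\Bigr)=\sqrt{nv}\,\bigl(\sqrt2+2\log(48\ee)\bigr).
\]
The last factor is less than $12$, which proves (\ref{eq:dev}).
\end{proof}

Both parts of the theorem use the following consequence of the definition of $\Omega_t$: for $g,g'\in\MG$,
\begin{equation}\label{eq:erm}
\widehat Q_t(g')\ge\widehat Q_t(g)\quad\Longrightarrow\quad Q_t(g)-Q_t(g')\le\Omega_t .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm} (i)]
By (\ref{eq:erm}), $W^*_{\MG}-W(\hat g^S)\le\Omega_1$. Take expectations and apply Lemma \ref{lem:dev}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm} (ii)]
Let $g_2^*,\ldots,g_T^*$ be as in Assumption \ref{a:fb}. Fix $g\in\MG$, and put $\delta_t=V_t(\ul g^*_{t:T})-V_t(\ul g_{t:T})$ for $t\ge2$, so that $\delta_{T+1}=0$. By (\ref{eq:bellman}), for every $t\ge1$ and $f\in\MG_t$,
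\begin{equation}\label{eq:diff}
V_t(f,\ul g^*_{t+1:T})-V_t(f,\ul g_{t+1:T})=E[\rho_t(f)\,\delta_{t+1}\mid H_t].
\end{equation}

First take $f=g_t$. For $t\ge2$, Assumption \ref{a:fb}, applied on each event $\{g_t(H_t)=d\}$, shows that the left side of (\ref{eq:diff}) is at most $\delta_t$. By backward induction, $\delta_t\ge0$ a.s.\ for all $t\ge2$. The case $t=1$ then gives $W(g_1,\ul g^*_{2:T})\ge W(g)$. Since $g$ was arbitrary, we can choose $g_1^*\in\MG_1$ so that $W(g^*)=W^*_{\MG}$.

Next take $f=g_t^*$, and write $\Delta_t(g)=Q_t(g^*)-Q_t(g)$. Because $\delta_{t+1}\ge0$ and $\rho_t(g_t^*)\le1/\kappa_t$, the right side of (\ref{eq:diff}) has mean at most $\Delta_{t+1}(g)/\kappa_t$. Hence
\[
\Delta_t(g)\le\frac{\Delta_{t+1}(g)}{\kappa_t}+\bigl[Q_t(g_t^*,\ul g_{t+1:T})-Q_t(g_t,\ul g_{t+1:T})\bigr].
\]
This is a deterministic inequality valid for every $g\in\MG$, so we may substitute $g=\hat g^B$. The bracket is then at most $\Omega_t$, by (\ref{eq:erm}) and the definition of $\hat g^B_t$. Iterating from $\Delta_{T+1}=0$ gives
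\[
W^*_{\MG}-W(\hat g^B)=\Delta_1(\hat g^B)\le\Omega_1+\sum_{t=2}^T\frac{\Omega_t}{\prod_{s=1}^{t-1}\kappa_s}.
\]
Taking expectations and applying Lemma \ref{lem:dev} completes the proof.
\end{proof}

\end{document}
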